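# The Exact Cost of Adaptive Data Reuse, with Performance Guarantees for AI Error Correctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when one sample is reused to evaluate a sequence of adaptively designed models. Suppose that $k$ statistical queries of at most unit variance are asked in $r$ rounds, each round depending on the earlier answers. We show that the minimax average squared error from $n$ samples is
$$(1+o(1))\,r(1-k^{-1/r})/n\qquad (k\to\infty).$$
For fully adaptive queries this is $(1+o(1))\ln k/n$. The formula holds for Gaussian data at every sample size, and for arbitrary distributions once $n$ exceeds a fixed power of $k$. The lower bound applies to all mechanisms. As an application, we obtain distribution-agnostic guarantees for AI error correctors that are designed and assessed on the same labelled data.

## I. Introduction

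A deployed AI system will sooner or later make errors, and rebuilding it after each one is seldom affordable. AI correctors [1] offer a cheaper remedy: a small auxiliary classifier inspects the system and decides whether its answer should be trusted. Tyukin et al. [2] supplied such correctors with distribution-agnostic bounds on the probabilities of accepting a correct decision and of rejecting a wrong one.

Those bounds require the corrector's projector to be chosen independently of the sample on which it is assessed. Labelled errors are scarce, and the experiment in [2] itself departs from this requirement. A designer will ordinarily try some correctors, read their estimated performance, and use it to build the next ones. The same happens whenever a benchmark or validation set is reused.

The cost of this feedback is the subject of adaptive data analysis [3], [4]. Adding noise to empirical means answers $k$ adaptive queries with mean squared error of order $\sqrt k/n$ [5]. Wang, Lei and Fienberg [6] posed the minimax problem for Gaussian queries and found this order to be sharp for the worst query, within a restricted class of mechanisms. For unrestricted mechanisms, the lower bounds in [7], [8] give squared error of order $k/n^2$, which is below the non-adaptive error $1/n$ when $k\ll n$. This gap is discussed in [9], [10]. The recent preprint [11] takes up the question of whether $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice for accuracy $\alpha$.

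A bound of that form leaves powers of $\ln k$ unspecified, and we claim no priority for polylogarithmic upper bounds as such. For $k\ll n$, however, the unspecified factor is the entire cost of adaptivity. In this work we find that factor for the average squared error, including its leading constant, for every number of rounds. We provide:

1. a mechanism whose error exceeds the non-adaptive one by the factor $(1+o(1))\,r(1-k^{-1/r})$;
2. an analyst who forces the same factor on every mechanism.

The upper bound uses Lieb's trace function [12] as a potential, as Tropp does for matrix concentration [13]. It also uses a sequential form of Gaussian data splitting by added noise [14], [15]. The lower bound rests on a Blaschke–Petkantschin change of variables [16].

Section II fixes notation and Section III states the problem. Section IV contains the main theorem and its proof. Section V applies it to AI correctors, and Section VI concludes the paper.

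## II. Notation

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, $\oplus$ is the block-diagonal sum, and $A_+$ is the positive part of a symmetric matrix. The density of $N(0,C)$ is $g_C$. For a distribution $P$, we write $Pf$ for the expectation of $f$ and $P_Nf$ for its mean over a sample of size $N$.

For $1\le r\le k$ we put
$$L=\ln k,\qquad \kappa=k^{-1/r},\qquad \Lambda=r(1-\kappa),\qquad c=1-\kappa+\kappa\ln\kappa .$$
Then $c\ge0$ and
$$rc+\kappa L=\Lambda,\qquad \kappa L\le\Lambda\le L. \tag{1}$$
Throughout, $k$ exceeds an absolute constant, and all constants in $O(\cdot)$ are absolute.

## III. Problem Formulation

The performance of a corrector is described by probabilities under distributions from which we hold samples. We therefore pose the problem for general expectations, and return to correctors in Section V.

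A *mechanism* holds $n$ independent observations from an unknown distribution $P$. An *analyst* submits real functions $q_1,\dots,q_k$ in at most $r$ rounds. Round $t$ contains a non-empty batch $\mathcal I_t$ of consecutive indices, whose size $k_t$ is announced in advance. We put $d_t=k_1+\dots+k_t$. After each round the mechanism returns answers $a_i$, $i\in\mathcal I_t$.

Both parties may be randomised. The analyst may know $P$ and may use all earlier answers, but has no other access to the sample. The risk is
$$\frac1k\sum_{i=1}^k\mathbb E\,(a_i-Pq_i)^2 .$$

We consider two models.

- **Gaussian model.** Here $P=N(\mu,I_d)$ with $\mu$ unknown and $d\ge k$. The queries are $q_i(x)=(u_i,x)$ with $\|u_i\|\le1$.
- **Distribution-free model.** Here $P$ is any distribution on any measurable space. The queries are any measurable functions with $\mathrm{Var}_P\,q_i\le1$ and $|q_i|\le k$.

**Problem 1 (Cost of adaptive reuse).** *Find the smallest risk that a mechanism can guarantee against all distributions and analysts, and a mechanism attaining it.*

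We denote this minimax risk by $\mathcal R_G(n,k,r)$ in the first model and by $\mathcal R(n,k,r)$ in the second. The case $r=k$ is full adaptivity.

## IV. Main Results

Algorithm 1 is the core of the mechanism, and Theorem 1 solves Problem 1 to leading order.

### A. Theory

We first describe the algorithm in an idealised *measurement game*. In round $t$ an opponent reveals vectors $v_i\in\mathbb R^{d_t}$ with $\|v_i\|\le1$, and fixes hidden numbers $\theta_i$, for $i\in\mathcal I_t$. Put $\theta^t=(\theta_1,\dots,\theta_{d_t})$. The algorithm chooses a matrix $W_t$, observes
$$y_t=W_t\theta^t+\xi_t$$
with fresh standard Gaussian noise $\xi_t$, and estimates the numbers $(v_i,\theta^t)$. The opponent may use all earlier observations and private randomness.

Let $W$ be the matrix obtained by stacking the $W_t$, padded with zero columns. We shall see that the number of samples needed to play the game is governed by $\|W\|^2$.

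For symmetric $H$ define
$$\Psi_H(\Gamma)=\operatorname{tr}\exp(H+\log\Gamma),\qquad \Gamma\succ0,$$
and let $\mathcal M(H)$ be the set of symmetric $A$ such that $\Psi_H(\Gamma)\le\operatorname{tr}(A\Gamma)$ for all $\Gamma\succ0$. Every such $A$ satisfies $A\succeq e^{\lambda_{\min}(H)}I\succ0$.

Put $\eta=k^{-2}$. Given $p\times p$ matrices $H$, $A\in\mathcal M(H)$ and $B\succeq0$, we call a triple $(D,K,A')$ *admissible* if, with $T=I-KD^{1/2}$,
$$\begin{gathered}0\preceq D\preceq I,\qquad A'\in\mathcal M\big(H+(D-cI)/\kappa\big),\\ T^{\top}(B+A')T\preceq(1+\eta)A,\qquad \operatorname{tr}\big(K^{\top}(B+A')K\big)\le\operatorname{tr}B+\eta p .\end{gathered}\tag{2}$$

> **Algorithm 1: Estimation with a reused sample**
>
> **Input:** $k$ and $r$. Start with empty matrices $H,A$ and an empty vector $\hat\theta$.
>
> For each round $t$:
> 1. Set $H\leftarrow H\oplus0_{k_t}$, $A\leftarrow A\oplus I_{k_t}$ and $B=L\sum_{i\in\mathcal I_t}v_iv_i^\top$.
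> 2. Choose an admissible triple $(D,K,A')$.
> 3. Observe $y'=(\theta_i)_{i\in\mathcal I_t}+\xi'$ and $y''=D^{1/2}\theta^t+\xi''$.
> 4. Append $y'$ to $\hat\theta$. Then set $\hat\theta\leftarrow\hat\theta+K(y''-D^{1/2}\hat\theta)$.
> 5. Set $H\leftarrow H+(D-cI)/\kappa$ and $A\leftarrow A'$.
>
> **Output in round $t$:** the estimates $(v_i,\hat\theta)$, $i\in\mathcal I_t$.

The matrices used in round $t$ depend only on the vectors $v_i$ revealed so far. The total number of scalar observations is $\sum_t(k_t+d_t)\le k^2$.

**Theorem 1.** *Let $1\le r\le k$. For every $n\ge1$,*
$$\mathcal R_G(n,k,r)=\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\,\frac{r(1-k^{-1/r})}{n}.$$
*The same formula holds for $\mathcal R(n,k,r)$ whenever $n\ge k^{32}$. In particular, under full adaptivity both risks equal*
$$\frac{\ln k+O(\ln\ln k)}{n}.$$

*Proof of Theorem 1.* We analyse Algorithm 1, run it on a sample in each of the two models, and then prove the lower bounds. The following published facts are used.

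- **Lieb's theorem** [12, Theorem 6]: $\Psi_H$ is concave on positive definite matrices.
- **Sion's theorem** [17]: for a continuous function that is convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, $\min\sup=\sup\min$.
- **Matrix functions** [18]: $\log$ is operator monotone and operator concave, inversion is operator convex on positive definite matrices, and $\operatorname{tr}\exp$ is convex and monotone.

In particular, $\Psi_H$ is smooth, concave, monotone and homogeneous of degree one. Euler's identity and the tangent inequality give, for every $G\succ0$,
$$\operatorname{tr}\big(\nabla\Psi_H(G)\,G\big)=\Psi_H(G),\qquad \nabla\Psi_H(G)\in\mathcal M(H).\tag{3}$$

Our first lemma shows that the algorithm can always be executed.

**Lemma 1.** *If $A\in\mathcal M(H)$, then $A\oplus I\in\mathcal M(H\oplus0)$. Moreover, an admissible triple exists for every $B\succeq0$.*

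*Proof of Lemma 1.* The function $\Psi_{H\oplus0}$ is invariant under conjugation by $I\oplus(-I)$. Averaging $\Gamma$ with its conjugate removes the off-diagonal blocks. By concavity,
$$\Psi_{H\oplus0}(\Gamma)\le\Psi_H(\Gamma_{11})+\operatorname{tr}\Gamma_{22}\le\operatorname{tr}\big((A\oplus I)\Gamma\big).$$
This is the first claim.

For the second, let $0\preceq D\preceq I$ and $\Gamma\succ0$. Put $\Gamma_D=(\Gamma^{-1}+D)^{-1}$, $H_D=H+(D-cI)/\kappa$, and
$$J(D,\Gamma)=\operatorname{tr}(B\Gamma_D)+\Psi_{H_D}(\Gamma_D)-\operatorname{tr}(A\Gamma).$$
Both $\Gamma_D$ and $\log\Gamma_D=-\log(\Gamma^{-1}+D)$ are operator convex in $D$. Hence $J$ is convex in $D$.

Completing the square shows that, for every $K$,
$$(I-KD^{1/2})\Gamma(I-KD^{1/2})^\top+KK^\top\succeq\Gamma_D,\tag{4}$$
with equality at $K=\Gamma_DD^{1/2}$. The left side is affine in $\Gamma$, so $\Gamma_D$ is operator concave in $\Gamma$. Hence $J$ is concave in $\Gamma$.

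Given $\Gamma$, take $D=(I-\Gamma^{-1})_+$, which commutes with $\Gamma$. We claim that
$$\Gamma_D\preceq I,\qquad (D-cI)/\kappa+\log\Gamma_D\preceq\log\Gamma .$$
For an eigenvalue $\gamma<1$ of $\Gamma$ this follows from $c\ge0$. For $\gamma\ge1$, the corresponding eigenvalue of $\Gamma_D$ is $1$. The second inequality then reads $1-1/\gamma-c\le\kappa\ln\gamma$, which is the elementary inequality $1-1/(\kappa\gamma)\le\ln(\kappa\gamma)$.

It follows that $\Psi_{H_D}(\Gamma_D)\le\Psi_H(\Gamma)\le\operatorname{tr}(A\Gamma)$, and so $J(D,\Gamma)\le\operatorname{tr}B$. By Sion's theorem there is a single $D$ such that
$$J(D,\Gamma)\le\operatorname{tr}B\quad\text{for all }\Gamma\succ0.\tag{5}$$

Fix this $D$ and put $\varepsilon=\eta\min\{1,\lambda_{\min}(A)\}$. By (5), the function
$$\Gamma\mapsto J(D,\Gamma)-\varepsilon(\operatorname{tr}\Gamma-\ln\det\Gamma)$$
attains its maximum at some $\Gamma\succ0$. At this point set
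$$A'=\nabla\Psi_{H_D}(\Gamma_D),\qquad K=\Gamma_DD^{1/2},\qquad Q=B+A'.$$
By (3), $A'\in\mathcal M(H_D)$. Also $T=I-\Gamma_DD=\Gamma_D\Gamma^{-1}$, so the differential of $\Gamma_D$ is $T\,d\Gamma\,T^\top$. Stationarity gives
$$T^\top QT=A+\varepsilon I-\varepsilon\Gamma^{-1}\preceq(1+\eta)A .$$
Finally, (3), (5) and the equality case of (4) give
$$\operatorname{tr}B\ge\operatorname{tr}(Q\Gamma_D)-\operatorname{tr}(A\Gamma)=\operatorname{tr}(K^\top QK)+\varepsilon\operatorname{tr}\Gamma-\varepsilon p .$$
Thus (2) holds. These conditions define a closed subset of a Euclidean space, so the triple can be chosen as a Borel function of $(H,A,B)$. $\square$

**Lemma 2.** *Against every opponent, the estimates of Algorithm 1 have average expected squared error at most $e^{1/k}(1+2/L)$. For every sequence $v_1,\dots,v_k$,*
$$\|W\|^2\le\Lambda^*:=1+\Lambda\Big(1+\frac{3\ln L}{L}\Big).$$

*Proof of Lemma 2.* Let $A_t$ be the matrix $A$ at the end of round $t$, and let $e_t=\hat\theta-\theta^t$ at that time. Steps 3 and 4 give
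$$e_t=T\begin{pmatrix}e_{t-1}\\ \xi'\end{pmatrix}+K\xi''.\tag{6}$$
Condition on everything chosen before $\xi',\xi''$ are drawn. By (2) and $\operatorname{tr}B\le Lk_t$, the conditional expectation of $e_t^\top(B+A_t)e_t$ is at most
$$(1+\eta)\big(e_{t-1}^\top A_{t-1}e_{t-1}+k_t\big)+Lk_t+\eta k .$$
This holds however the opponent has used $e_{t-1}$.

The quantity $e_t^\top Be_t$ is $L$ times the total squared error of round $t$. We iterate over at most $k$ rounds and use $(1+\eta)^k\le e^{1/k}$. Writing $A,H,e$ for the final values, we obtain
$$L\,\mathbb E[\text{total squared error}]+\mathbb E[e^\top Ae]\le e^{1/k}k(L+2).\tag{7}$$
This proves the first claim.

For the second, fix the sequence $v_1,\dots,v_k$ and apply (7) to an opponent who plays it non-adaptively, with a fixed $\theta$. Then $A$, $H$ and $W$ are deterministic, and the final estimate is $\hat\theta=Ry$ for a deterministic matrix $R$. The recursion (6) does not involve $\theta$, so $RW=I$.

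Put $\Omega=\|W\|^2$ and $h=\lambda_{\max}(H)$. From $RW=I$ we get $\mathrm{Cov}(e)=RR^\top\succeq I/\Omega$. Also $\operatorname{tr}A\ge\Psi_H(I)\ge e^h$. Hence (7) gives
$$e^h\le2k(L+2)\,\Omega .$$
By step 3, $W^\top W=I+\sum_tD_t$, where $D_t$ is the zero-padded matrix $D$ of round $t$. By step 5, $\sum_tD_t\preceq\kappa H+rcI$. Using (1),
$$\Omega\le1+rc+\kappa h\le1+\Lambda+\kappa\ln\big(2(L+2)\Omega\big).$$
Since $\Lambda\le L$ and $\kappa\le1$, this forces $\Omega\le2L$. Substituting back gives $\Omega\le1+\Lambda+3\kappa\ln L$. The claim follows from $\kappa\le\Lambda/L$. $\square$

*Proof of Theorem 1 continued: running the algorithm on a sample.* Suppose the mechanism uses a main sample of size $N$. In round $t$ it constructs functions $\psi_i$ and vectors $v_i$, $i\in\mathcal I_t$, and extends a symmetric matrix $\hat C$ to order $d_t$. This matrix serves as the covariance matrix of $\psi=(\psi_i)$. For a scale $\beta>0$ put
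$$\theta_i=\beta P\psi_i,\qquad f=\beta W\psi,\qquad C=I-\frac{\beta^2}{N}W\hat CW^\top .$$
The rows $f_t$ of $f$ belonging to round $t$ are known in that round. So is the leading block of $C$ belonging to rounds $1,\dots,t$. We will choose $\beta$ so that $C\succ0$.

In round $t$ the mechanism draws $\zeta_t$ from its conditional law given $\zeta_1,\dots,\zeta_{t-1}$, under the centred Gaussian law whose covariance is that leading block. It feeds
$$y_t=P_Nf_t+\zeta_t$$
to Algorithm 1 and computes $b_i=(v_i,\hat\theta)/\beta$. We call this the *real run*. In the *ideal run* it instead feeds $y_t=Pf_t+\xi_t$, which is an instance of the measurement game.

Fix all randomness other than the main sample and these Gaussian noises. The functions and matrices of each round are then determined by the earlier $y_t$, in the same way in both runs. Given the sample, the conditional densities of the $y_t$ in the real run multiply to $g_C(y-P_Nf)$, because the densities of successive leading blocks telescope. The densities of $y$ in the real and ideal runs are therefore
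$$p(y)=\mathbb E\,g_C(y-P_Nf),\qquad p_0(y)=g_I(y-Pf).\tag{8}$$
Here $f=f(y)$ and $C=C(y)$ are held fixed inside the expectation over the sample. Thus the two runs can be compared by a calculation for *fixed* functions.

*The Gaussian upper bound.* Apply Gram–Schmidt to $u_1,u_2,\dots$ to obtain $w_1,w_2,\dots$, taking $w_i=0$ if $u_i$ lies in the span of its predecessors. Let $\psi_i(x)=(w_i,x)$, and let $v_i$ consist of the numbers $(u_i,w_j)$. Then $\|v_i\|\le1$ and $q_i=(v_i,\psi)$. Take
$$N=n,\qquad \hat C=\mathrm{diag}(\|w_i\|^2),\qquad \beta^2=\frac{n}{\Lambda^*+1}.$$
Lemma 2 gives $C\succ0$. For fixed $f$, the vector $P_nf$ is Gaussian with mean $Pf$ and covariance $I-C$, so $p=p_0$ in (8). With answers $a_i=b_i$, Lemma 2 bounds the risk by
$$\frac{(1+O(1/L))\Lambda^*+O(1)}{n}.\tag{9}$$

If $r\ge L/\ln L$, then $\Lambda\ge(1-e^{-1})\min\{r,L\}\ge L/(2\ln L)$, and (9) has the required form.

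If $r<L/\ln L$, then $\kappa<1/L$, and splitting suffices. Let $\bar X$ be the sample mean and let $G_1,\dots,G_r$ be independent standard Gaussian vectors with mean $\bar G$. The vectors $\bar X+\sqrt{r/n}\,(G_t-\bar G)$ are independent with law $N(\mu,(r/n)I)$. Using one per round gives risk at most $r/n=(1+O(1/L))\Lambda/n$.

For arbitrary distributions, the identity $p=p_0$ is replaced by the following local limit estimate.

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent, identically distributed, centred vectors of dimension $l\le k^2$, with $\|Z_1\|\le4k^2$ and $N\ge k^{32}/2$. Suppose that $C\succeq I/(4k)$ and $\|C+\mathrm{Cov}(Z_1)-I\|\le4k^{-8}$. Then, for $\|u\|\le2k$,*
$$\mathbb E\,g_C\Big(u-N^{-1/2}\sum_iZ_i\Big)=\big(1+O(k^{-4})\big)\,g_I(u).$$

*Proof of Lemma 3.* The left side is the density at $u$ of $N^{-1/2}\sum_iZ_i+N(0,C)$. Multiply this density by $e^{(u,\cdot)}$ and apply Fourier inversion. The ratio of the left side to $g_I(u)$ is then
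$$\int\Theta(u+\mathrm i\omega)\,g_I(\omega)\,d\omega,\qquad \Theta(z)=e^{z^\top(C-I)z/2}\big(\mathbb E\,e^{z^\top Z_1/\sqrt N}\big)^N .$$
If $\|\omega\|\le k^2$, then $z=u+\mathrm i\omega$ has norm at most $2k^2$, and $|z^\top Z_1|\le8k^4$. Taylor expansion gives
$$\Theta(z)=\exp\Big(\tfrac12z^\top\big(C+\mathrm{Cov}(Z_1)-I\big)z+O(k^{12}/\sqrt N)\Big)=1+O(k^{-4}).$$
For every $\omega$ we have
$$|\Theta(u+\mathrm i\omega)|\,g_I(\omega)\le\Theta(u)\,(2\pi)^{-l/2}e^{-\omega^\top C\omega/2},$$
and $\Theta(u)\le2$. The region $\|\omega\|>k^2$ therefore contributes at most $2e^{-k^3/16}(8k)^{k^2/2}=O(k^{-4})$. Its mass under $g_I$ obeys the same bound. $\square$

*Proof of Theorem 1 continued: the distribution-free upper bound.* If $r<L/\ln L$, we again split the sample into $r$ parts. Otherwise it suffices to establish (9).

Set aside $k$ auxiliary blocks of size $n_0=\lfloor n/k^2\rfloor$, and use block $t$ only in round $t$. The main sample has size $N=n-kn_0\ge(1-1/k)n$. Let $\Sigma$ be the covariance matrix of $q=(q_i)$ under $P$. For $i\le j$ and $j\in\mathcal I_t$, let $\hat\Sigma_{ij}=\hat\Sigma_{ji}$ be the empirical covariance of $q_i$ and $q_j$ on block $t$.

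In each round, check that the current matrix satisfies
$$\hat\Sigma\succeq-I/(2k),\qquad \hat\Sigma_{ii}\le1+1/k .$$
From the first failure onwards, use zeros in place of the new queries and the new entries of $\hat\Sigma$ in the construction below. The two conditions then always hold there.

Let $V$ be the lower triangular Cholesky factor
$$VV^\top=\frac{\hat\Sigma+I/k}{1+2/k},$$
which can be computed round by round. Let $v_i$ be its $i$th row, and put
$$\psi=V^{-1}q,\qquad \hat C=V^{-1}\hat\Sigma V^{-\top},\qquad \beta^2=\frac{N}{(1+3/k)\Lambda^*}.$$
Then $\|v_i\|\le1$, $\|V^{-1}\|^2\le4k$ and $\hat C\preceq(1+2/k)I$. By Lemma 2, $C\succeq I/(k+3)\succeq I/(4k)$.

Let $\bar q_i$ be the mean of $q_i$ on the block of its round, and put $\delta=k/\sqrt{n_0}$. The answer $a_i$ is the point of $[\bar q_i-\delta,\bar q_i+\delta]$ nearest to $b_i$. Consequently,
$$(a_i-Pq_i)^2\le\min\{(b_i-Pq_i)^2,4\delta^2\}+4(\bar q_i-Pq_i)^2\,\mathbf 1_{|\bar q_i-Pq_i|>\delta}.\tag{10}$$
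In both runs, block $t$ is independent of all queries submitted up to and including round $t$. Hence
$$\mathbb E(\bar q_i-Pq_i)^4\le3/n_0^2+4k^2/n_0^3\le4/n_0^2 .$$
The last term of (10) thus has expectation at most $16/(n_0k^2)=O(1/n)$.

Let $Y$ be the average over $i$ of the first term of (10). Call a run *good* if
$$\|\hat\Sigma-\Sigma\|\le k^{-9}\quad\text{and}\quad\|y-Pf\|\le2k,$$
where $\hat\Sigma$ is the matrix before any replacement by zeros. No check fails on a good run.

By the independence just noted, each entry of $\hat\Sigma-\Sigma$ has mean square $O(k^4/n_0)$. Markov's inequality for the squared Frobenius norm shows that the first condition fails with probability $O(k^{24}/n_0)=O(k^{-6})$. In the ideal run, $y-Pf$ is a standard Gaussian vector of dimension at most $k^2$. So the ideal run is good with probability $1-O(k^{-4})$.

On a good run, the vector $Z=(f-Pf)/\sqrt N$ satisfies
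$$\|Z\|\le\|V^{-1}\|\,\|q-Pq\|\le4k^2,$$
and
$$C+\mathrm{Cov}(Z)-I=\frac{\beta^2}{N}WV^{-1}(\Sigma-\hat\Sigma)V^{-\top}W^\top$$
has norm at most $4k^{-8}$. Lemma 3 and (8) give $p(y)\ge(1-O(k^{-4}))p_0(y)$ on good runs.

The law of the real run is therefore a multiple, at most one, of the ideal law restricted to good runs, plus a remainder of mass $O(k^{-4})$. Since $0\le Y\le4\delta^2=O(k^4/n)$, Lemma 2 yields
$$\mathbb E_{\rm real}Y\le\mathbb E_{\rm ideal}[Y\mathbf 1_{\rm good}]+O(1/n)\le\frac{e^{1/k}(1+2/L)}{\beta^2}+O(1/n).$$
This proves (9).

We turn to the lower bounds. The analyst will repeatedly restrict attention to a random subspace that contains the mechanism's current error.

**Lemma 4.** *In the Gaussian model there are an integer $m_0\le k$ and an analyst, using unit vectors and at most $r$ rounds, with the following property. If $\mu$ is drawn from $N(0,(k/n)I_{m_0})$, with its other coordinates zero, then every mechanism has average risk at least $(1-O(\ln L/L))\Lambda/n$.*

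*Proof of Lemma 4.* Put $r'=\min\{r,\lfloor L^2\rfloor\}$ and $x=(L-6\ln L)/r'$. Define
$$m_j=\lfloor kL^{-3}e^{-jx}\rfloor,\qquad \Delta_j=m_j-m_{j+1},\qquad \nu_j=\lfloor k/(r'm_j)\rfloor .$$
Then $m_{r'}=\lfloor L^3\rfloor\ge r'+3$. For $j<r'$ we have $k/(r'm_j)\ge L$ and $\Delta_j/m_j\ge1-e^{-x}-1/m_j$. Since $x\ge1/(2L)$, it follows that
$$\nu_j\Delta_j\ge(1-O(1/L))\,\frac{k}{r'}\,(1-e^{-x}).\tag{11}$$

Start with $U_0=E_0=\mathbb R^{m_0}$. At the start of round $j=0,\dots,r'-1$, the mean $\mu$ lies in an affine space $E_j$ with direction space $U_j$ of dimension $m_j$. The analyst proceeds as follows.

1. Submit each vector of an orthonormal basis of $U_j$ exactly $\nu_j$ times. The basis is a fixed measurable function of $U_j$.
2. Average the answers for each basis vector. Let $z_j\in E_j$ be the point whose inner products with the basis are these averages.
3. Choose $U_{j+1}$ uniformly among the $m_{j+1}$-dimensional subspaces of $U_j$ containing $\mu-z_j$. Put $E_{j+1}=z_j+U_{j+1}$.

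Any queries left over repeat the last one. Put $\rho_j=\|\mu-z_j\|$. By convexity, the total squared error of round $j$ is at least $\nu_j\rho_j^2$.

Let $\mathcal G_j$ be generated by the whole sample, the mechanism's randomness, and $U_0,\dots,U_j$. The space $E_j$ and the point $z_j$ are $\mathcal G_j$-measurable. Given $\mathcal G_0$, the law of $\mu$ is $N(z,I/\lambda)$ for some $z$, with $\lambda=n(1+1/k)$. We claim that, given $\mathcal G_j$, the density of $\mu$ on $E_j$ is proportional to
$$e^{-\lambda\|\mu-z\|^2/2}\prod_{i<j}\|\mu-z_i\|^{\Delta_i}.\tag{12}$$

To pass from $j$ to $j+1$, use polar coordinates about $z_j$. Consider a uniform direction in $U_j$ together with a uniform $m_{j+1}$-dimensional subspace containing it. This pair has the same law as a uniform subspace together with a uniform direction inside it, because both laws are rotation invariant. The radial measures are related by
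$$\rho^{m_j-1}d\rho=\rho^{\Delta_j}\rho^{m_{j+1}-1}d\rho .$$
Conditioning on $U_{j+1}$ therefore restricts the density to $E_{j+1}$ and multiplies it by $\|\mu-z_j\|^{\Delta_j}$. This proves (12).

Now take $j=r'$. Let $U$ be the subspace of $U_{r'}$ orthogonal to all $z_i-z$, $i<r'$. Its dimension $l$ is at least $3$. Let $s$ be the squared norm of the projection of $\mu-z$ onto $U$. Condition on $\mathcal G_{r'}$ and on the component of $\mu-z$ orthogonal to $U$. Then $\rho_i^2=s+\alpha_i$ with fixed $\alpha_i\ge0$. By (12), the density of $s$ is proportional to
$$s^{l/2-1}e^{-\lambda s/2}\prod_{i<r'}(s+\alpha_i)^{\Delta_i/2}.$$
This function vanishes at $0$ and at $\infty$, so its derivative integrates to zero. That is,
$$\mathbb E\Big[\frac{l-2}{s}+\sum_{i<r'}\frac{\Delta_i}{\rho_i^2}\Big]=\lambda .$$
Drop the first term, remove the conditioning, and apply Jensen's inequality:
$$\sum_{i<r'}\frac{\Delta_i}{\mathbb E\rho_i^2}\le\lambda.\tag{13}$$
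By Cauchy–Schwarz, (11) and (13), the expected total squared error is at least
$$\sum_{i<r'}\nu_i\,\mathbb E\rho_i^2\ge\frac1\lambda\Big(\sum_{i<r'}\sqrt{\nu_i\Delta_i}\Big)^2\ge(1-O(1/L))\,\frac kn\,r'(1-e^{-x}).$$

By concavity, $1-e^{-x}\ge(1-6\ln L/L)(1-e^{-L/r'})$. If $r'=r$, then $r'(1-e^{-L/r'})=\Lambda$. Otherwise $r'(1-e^{-L/r'})\ge L-1\ge(1-1/L)\Lambda$. Dividing by $k$ completes the proof. $\square$

*Proof of Theorem 1 continued: the lower bounds.* A worst-case risk is at least its average over a prior, so Lemma 4 settles the Gaussian model.

For the distribution-free model, keep the Gaussian data but replace each query $(u,x)$ by $\chi((u,x))$, where $\chi$ clips its argument to $[-k,k]$. This query has variance at most one, because $\chi$ is $1$-Lipschitz. Its expectation is $\varphi((u,\mu))$, where $\varphi(s)=\mathbb E\chi(s+G)$ and $G\sim N(0,1)$. We have $\varphi'(0)=1-O(1/k)$ and $|\varphi''|\le1$.

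Given answers $a_i$ to these queries, use $b_i=(a_i-\varphi(0))/\varphi'(0)$ as answers to the linear ones. Taylor's formula gives
$$|\varphi'(0)|\,|b_i-(u_i,\mu)|\le|a_i-\varphi((u_i,\mu))|+\|\mu\|^2/2 .$$
Under the prior of Lemma 4, $(\mathbb E\|\mu\|^4)^{1/2}\le2k^2/n$. By Minkowski's inequality and that lemma, the square root of the risk of the $a_i$ is at least
$$|\varphi'(0)|\,\big(1-O(\ln L/L)\big)\sqrt{\Lambda/n}-k^2/n.\tag{14}$$
For $n\ge k^{32}$ the last term is absorbed in the relative error. This proves the lower bound.

Finally, for $r=k$ we have $\Lambda=L+O(L^2/k)$, which gives the last assertion. $\square$

### B. Discussion

*1) Computing the mechanism.* Each round requires a finite-dimensional convex–concave problem, followed by a concave maximisation. In the Gaussian model these problems involve only the queries, and the answers are linear in the data and the added noise. We have not analysed the running time.

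*2) Tightness of the bounds.* Sample splitting has risk $r/n$. Theorem 1 shows that it is asymptotically optimal, including the constant, exactly when $r=o(\ln k)$. When $r/\ln k\to\infty$, further rounds cost nothing to leading order. Inequality (13) explains the logarithm. Keeping the error per direction at $\sigma^2$, while the analyst shrinks the dimension by a fraction $\varepsilon$, consumes $\varepsilon/\sigma^2$ of the available precision $n$. The dimension can be shrunk in this way about $(\ln k)/\varepsilon$ times.

*3) Scope of the result.* The loss is an average over the queries. Theorem 1 does not determine the minimax value of the largest of the $k$ errors, which is the criterion in much of the literature. The exponent $32$ is not optimised, so the distribution-free statement is an asymptotic one. Some restriction is necessary, since a constant fraction of the answers can be forced to be inaccurate once $k$ is of order $n^2$ [8].

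## V. Example: Guarantees for Adaptively Designed Correctors

We return to the setting of [2]. A classifier $F$ and a feature map $\Phi$ are fixed independently of a labelled sample. Fix an output label. Let $P_-$ and $P_+$ be the laws of $\Phi(u)$ given that $F$ outputs this label wrongly and correctly, respectively. Conditionally on their sizes $M_-$ and $M_+$, the corresponding parts of the sample are independent samples from $P_-$ and $P_+$.

### A. AI correctors

A designer proposes $k$ correctors in $r$ rounds. Corrector $i$ has a measurable projector $h_i$ and a threshold $s_i$, and rejects the decision when $h_i(\Phi(u))\le s_i$. Its probabilities of rejecting an error and of accepting a correct decision are
$$\gamma_i=P_-(h_i\le s_i),\qquad \upsilon_i=P_+(h_i>s_i).$$
After each round the designer receives estimates $\hat\gamma_i,\hat\upsilon_i$ and may use them in any way. Below, $o(1)$ stands for $O(\ln\ln k/\ln k)$.

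**Corollary 1.** *Let $M_-,M_+\ge k^{32}$.*

*(a) There is a reporting procedure such that, for all distributions, feature dimensions and designers,*
$$\frac1k\sum_i\mathbb E(\hat\gamma_i-\gamma_i)^2\le\frac{(1+o(1))\Lambda}{4M_-},\qquad \frac1k\sum_i\mathbb E(\hat\upsilon_i-\upsilon_i)^2\le\frac{(1+o(1))\Lambda}{4M_+}.$$

*(b) Suppose $P_-=N(\mu,I_d)$ with $d\ge k$, and the projectors are linear. Then the minimax risk for the $\gamma_i$ is $(1+o(1))\Lambda/(2\pi M_-)$. The upper bound here holds for every $M_-\ge1$.*

*Proof.* For (a), run independent copies of the mechanism on the two samples, querying twice the relevant indicator. These queries have variance at most one. When one copy is analysed, the other copy and its sample form part of the analyst's private randomness.

For the upper bound in (b), normalise the projector so that $h_i(x)=(u_i,x)$ with $\|u_i\|=1$. Then $\gamma_i=\Pr(G\le s_i-(u_i,\mu))$ is a $(2\pi)^{-1/2}$-Lipschitz function of $(u_i,\mu)$. Substitute the answer of the Gaussian mechanism.

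For the lower bound, take $P_+$ independent of $\mu$ and all $s_i=0$. The derivation of (14) applies with $\chi(s)=\mathbf 1_{s\le0}$, for which $|\varphi'(0)|=(2\pi)^{-1/2}$ and $|\varphi''|\le1$. $\square$

### B. Results and discussion

By Markov's inequality, the expected fraction of correctors for which the certificate $\gamma_i\ge\hat\gamma_i-\varepsilon$ fails is at most $(1+o(1))\Lambda/(4M_-\varepsilon^2)$. The projectors may depend on the sample through all earlier reports.

Part (b) shows that no distribution-agnostic procedure improves on (a) by more than a factor of $\pi/2$, to leading order. We do not know the exact constant when all queries are indicators.

Table I gives the leading factor $\Lambda$ for $k=10^6$. These are values of the formula, not experimental results.

**Table I. Leading-order inflation of the mean squared error**

| Rounds $r$ | $1$ | $2$ | $5$ | $10$ | $100$ | $10^6$ |
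|---|---|---|---|---|---|---|
| Sample splitting | 1 | 2 | 5 | 10 | 100 | $10^6$ |
| Optimal factor $\Lambda$ | 1.00 | 2.00 | 4.68 | 7.49 | 12.90 | 13.82 |

## VI. Conclusion

We have found the asymptotically exact cost, in average squared error, of reusing a sample for $k$ queries over $r$ rounds of feedback. It is the factor $r(1-k^{-1/r})$, which rises from $1$ without feedback to $\ln k$ under full adaptivity. A mechanism built on a matrix potential attains this factor, and an analyst using nested random subspaces forces it. For AI correctors, the result replaces the independence requirement on the projector by a quantified cost of dependence through reported performance.

Two questions remain: how far the condition $n\ge k^{32}$ can be relaxed, and what the exact cost is for the largest of the $k$ errors.
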